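# Finding Associations Faster than the Sum of Similarities via Capped Pair Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BiSam algorithm of Campagna and Pagh finds the item pairs whose similarity $s(i,j)$ reaches a threshold $\Delta$. With $n$ items, input size $N$ and relative accuracy $\varepsilon$, it takes time $\tilde O(N+\varepsilon^{-2}\sum s(i,j)/\Delta)$. Later filtering methods spend less on dissimilar pairs, but more on very similar ones. We show that both costs can be reduced at once. For the cosine, Jaccard, dice and all-confidence measures, and any constants $p\ge1$ and $\eta>0$, we obtain expected time
$$\tilde O\Big(N+n(\varepsilon\Delta)^{-O(1)}+\sum_{i<j}\min\big\{(s(i,j)/\Delta)^p,\ \Delta^{-\eta}\big\}\Big).$$
The largest charge to a pair thus drops from $\varepsilon^{-2}\Delta^{-1}$ to $\Delta^{-\eta}$. A general form of the bound covers every measure that BiSam supports. The main tool lists the $z$ intersecting pairs among $n$ sets of size at most $k$ in time $\tilde O(nk^{O(1/\eta)}+zk^{\eta})$.

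## I. Introduction

Given a sequence of transactions, each a set of items, we want to find the pairs of items that tend to occur together. The strength of an association is given by a similarity measure $s(i,j)$, and a pair is of interest if $s(i,j)\ge\Delta$. We make no minimum support assumption. Algorithms with provable guarantees mostly do one of three things:

1. Sample co-occurrences, with a bias that depends on the supports.
2. Give each item random features, and compare items that share a feature.
3. Multiply the incidence matrix by its transpose.

The main theorem of Campagna and Pagh [1] concerns the first approach. It bounds the expected time of their algorithm BiSam by $O(N\log n+\mu W)$, where
$$W=\sum_{i<j}s(i,j)/\Delta$$
and $\mu$ controls the sampling rate. Taking $\mu=\Theta(\varepsilon^{-2}\log N)$ separates similarity $\Delta$ from $(1-\varepsilon)\Delta$ for all pairs. This paper combines the three approaches to get below that bound.

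### A. Samples versus pairs

An ideal algorithm would pay once for each reported pair and nothing for the others. BiSam pays for every sample, which costs more in three ways. Pairs far below the threshold may be numerous enough to dominate $W$. A pair of constant similarity is sampled about $1/\Delta$ times more often than necessary. Finally, the accuracy multiplies the whole sum by $\varepsilon^{-2}$.

A known remedy for the first problem is to sample $p$-tuples of transactions, so that a pair is seen about $(s(i,j)/\Delta)^p$ times. This makes the second problem worse. We therefore need to find the sampled pairs without enumerating their samples.

### B. Previous work

*Sampling co-occurrences.* Sampling the large entries of a nonnegative matrix product goes back to Cohen and Lewis [2]. Besides [1], the idea is developed in [3], [4]. The number of samples in these methods is proportional to the sum of the similarities.

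*Locality-sensitive filtering.* The Chosen Path method of Christiani and Pagh [5] samples tuples of transactions by a branching process. See [6] for its use in joins and [7] for more general filters. Repeated collisions of close pairs are a known cost of such methods [8]. Flatter collision probabilities can reduce this cost, in particular for Euclidean distance [9], [10]. These methods are combinatorial, and Section III-B shows that matching our bound combinatorially would give a truly subcubic combinatorial algorithm for Boolean matrix multiplication.

*Matrix multiplication.* Improving on Amossen and Pagh [11], Abboud et al. [12] compute a product with $N$ input and $z$ output nonzeros in time $O((N+z)^{1.346})$. Their time is almost linear when $z\ge N^{1.762}$. See [13] for recent work on the general exponent. Bringmann, Fischer and Nakos [14], following Pagh [15], extend such bounds to approximating the $z$ largest entries. The algorithms of Valiant [16] and of Alman and Vassilevska Williams [17] save polynomial factors over $n^2$. Our interest is in outputs far smaller than $n^2$, where these bounds are not close to linear.

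Closest in spirit to our main tool is the work of Gupta et al. [18], [19], who apply dense multiplication to clusters in a sparse instance. They work in a distributed model, with prescribed output positions that are as sparse as the input. Here the positions are unknown and much more numerous.

### C. Our results

The main result is Theorem 4, and the bound in the abstract is Corollary 5. Already for $p=1$, it removes the factor $\varepsilon^{-2}$ from the sum in the BiSam bound and caps each term at $\Delta^{-\eta}$. Larger $p$ also gives the savings of Chosen Path on dissimilar pairs, with the same cap. To our knowledge, no earlier algorithm has such a cap with an additive cost of only $n\cdot\mathrm{poly}(1/(\varepsilon\Delta))$.

The exponent of the additive term is large, and we do not claim a speedup on every input. Polynomial gains arise, for instance, when $1/(\varepsilon\Delta)$ is a small power of the number of similar pairs per item. Theorem 6 gives a trade-off for arbitrarily small thresholds.

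The new ingredient is the listing algorithm of Theorem 3, in particular the graph and charging argument of Lemma 1. The other components are known. We use biased sampling [1], the branching process of [5], ball growing [20], [21], rectangular matrix multiplication [22], and recovery of a sparse product from hashed columns [15], [23], [12].

### D. Notation

The transactions are $T_1,\dots,T_m\subseteq[n]$, and $N=\sum_t|T_t|$. We assume $2\le n\le N$ and $m\le N$. Item $i$ has the nonempty occurrence set $S_i=\{t: i\in T_t\}$, whose size is its *support*. Items are numbered by non-decreasing support, and pairs $(i,j)$ have $i<j$. We use a word RAM with $O(\log N)$-bit words, and $\tilde O$ hides factors $(\log N)^{O(1)}$.

As in [1], a measure is described by a positive function $f$, non-increasing in each argument and computable in constant time, such that
$$|S_i\cap S_j|\,f(|S_i|,|S_j|,s(i,j))=1$$
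for co-occurring items. Other pairs have similarity 0. Define
$$\theta_{ij}=\lceil 1/f(|S_i|,|S_j|,\Delta)\rceil,\qquad x_{ij}=|S_i\cap S_j|/\theta_{ij}.$$
Then $s(i,j)\ge\Delta$ implies $x_{ij}\ge1$. Given $\varepsilon\in(0,1)$, an output is **correct** if it contains every pair with $x_{ij}\ge1$ and no pair with $x_{ij}\le1-\varepsilon$.

Call a pair *feasible* if $\theta_{ij}\le|S_i|$. Only feasible pairs can have $x_{ij}\ge1$. Let $\kappa\in[2,N]$ be any upper bound on $|S_j|/\theta_{ij}$ over the feasible pairs. The least such $\kappa$ can be found in $O(N)$ time, since there are $O(\sqrt N)$ distinct supports.

| Measure | $s(i,j)$ | $\theta_{ij}$ before rounding | Bound on $v/\theta_{ij}$ |
|---|---|---|---|
| all-confidence | $c/v$ | $\Delta v$ | $1/\Delta$ |
| dice | $c/(u+v)$ | $\Delta(u+v)$ | $1/\Delta$ |
| Jaccard | $c/(u+v-c)$ | $\Delta(u+v)/(1+\Delta)$ | $1/\Delta$ |
| cosine | $c/\sqrt{uv}$ | $\Delta\sqrt{uv}$ | $1/\Delta^2$ |
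| overlap coefficient | $c/u$ | $\Delta u$ | $v/(\Delta u)$ |
| lift | $mc/(uv)$ | $\Delta uv/m$ | $m/(\Delta u)$ |

*Figure 1. Here $u=|S_i|$, $v=|S_j|$ and $c=|S_i\cap S_j|$. The bounds for Jaccard and cosine use feasibility, $u\ge\theta_{ij}$.*

For all these measures except Jaccard, $x_{ij}\le s(i,j)/\Delta$, so a correct output contains only pairs of similarity above $(1-\varepsilon)\Delta$. For Jaccard, writing $s=s(i,j)$, we have $x_{ij}\le\frac{s(1+\Delta)}{(1+s)\Delta}\le 2s/\Delta$, and reported pairs have similarity above $(1-2\varepsilon)\Delta$.

## II. Our algorithm

The algorithm, CapSam (for *capped sampling*), has two integer parameters $p,r\ge1$.

### A. Algorithm idea

Each item receives at most $k$ random features, such that a pair shares about $x_{ij}^p$ of them. We must list the pairs that share a feature, without paying for every shared feature.

Join two features by an edge if they often occur together. Among features of comparable frequency, this graph has degree $O(k^3)$. We cut the feature set of each item into pieces of radius less than $r$, so that a clique meets only about $k^{1/r}$ pieces. The features shared by two items need not form a clique, but the missing edges turn out to be cheap.

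Pieces with the same center lie in a common ball of $k^{O(r)}$ features. They can be processed together by a thin matrix product, at nearly constant cost per nonzero entry. The same products also evaluate a short fingerprint for each listed pair. This is why the accuracy affects only the additive term.

### B. Implementation

If $\kappa^{pr}/\varepsilon>N$, we count all pairs exactly in $O(nN)$ time. Otherwise $p,r\le\log_2N$. For a large constant $c_0$, set
$$H=\lceil c_0\ln N\rceil,\quad \lambda=\lceil H/\varepsilon^2\rceil,\quad k=\lceil24p^2\kappa^p\rceil,\quad d=\lceil32\kappa^2\lambda^2\rceil.$$

**Jobs.** We first group pairs with nearly equal thresholds. Let $\tau_0=1$ and $\tau_{a+1}=\lfloor(1+1/p)\tau_a\rfloor+1$. There are $O(p\log N)$ values $\tau=\tau_a\le m$. For each such $\tau$ and each item $i$, consider the items $j>i$ with
$$\tau\le\theta_{ij}\le(1+1/p)\tau,\qquad |S_j|\le(1+1/p)\kappa\tau. \tag{1}$$
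By monotonicity they form an interval. We find it by binary search and split it into $O(\log n)$ dyadic intervals. For each dyadic interval $J$ that is used, let $I$ be the set of items using it. The triple $(\tau,I,J)$ is a *job*.

All pairs in $I\times J$ satisfy (1). Every pair lies in at most one job, and every feasible pair lies in exactly one. Every item takes part in $O(p\log^2N)$ jobs.

**Features.** Following [5], features are paths of $p$ transactions. For each level $\ell=1,\dots,p$, choose independent uniformly random functions $g_\ell:[m]\to[\tau]$ and $h_\ell:[m]^{\ell-1}\to[\tau]$. Let $F_i^0$ contain only the empty path, and put
$$F_i^\ell=\{(\pi,t):\ \pi\in F_i^{\ell-1},\ t\in S_i,\ g_\ell(t)=h_\ell(\pi)\}.$$
If item $i$ generates more than $k$ nonempty paths in total, stop and set $F_i=\emptyset$. Otherwise set $F_i=F_i^p$. Random values are drawn when first needed and stored. By grouping $S_i$ according to $g_\ell$, we compute $F_i$ in time $\tilde O(|S_i|+k)$.

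**Fingerprints.** Form $Q\subseteq[m]$ by keeping each transaction independently with probability $q=\min\{1,\lambda/\tau\}$. For a uniformly random $\varphi:[m]\to[d]$, the fingerprint $a_i\in\mathbb N^d$ is
$$a_i[v]=|\{t\in S_i\cap Q:\varphi(t)=v\}|.$$
These random choices are also made only when needed.

```
procedure CapSam(T_1,…,T_m; f, Δ, ε, p, r)
  for each job (τ, I, J) do
    draw Q and independent functions φ_1,…,φ_H
    repeat 2(p+1)H times
      draw new feature sets F_i for i ∈ I ∪ J
      call ListPairs once for each of φ_1,…,φ_H
      for each listed pair (i,j) do
        V_ij := the least of its H inner products
        if V_ij ≥ (1 − ε/2)·q·θ_ij then report (i,j)

procedure Split(F)                      // γ = ⌈k^(1/r)⌉
  while F ≠ ∅ do                        // one round
    A := F
    while A ≠ ∅ do
      pick any c ∈ A
      let B_ρ be the ball of radius ρ around c in Γ[A]
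      take the least ρ ≥ 0 with |B_(ρ+1)| ≤ γ·|B_ρ|
      output the piece B_ρ, with center c
      F := F \ B_ρ;   A := A \ B_(ρ+1)
```

*Figure 2. The algorithm, and the splitting step of ListPairs. Repeated reports are discarded.*

**Listing.** ListPairs receives a set $F_i$ of size at most $k$ and a vector $a_i\in\mathbb N^d$ for each $i\in I\cup J$. For every $(i,j)\in I\times J$ with $F_i\cap F_j\ne\emptyset$, it returns $|F_i\cap F_j|$ and $\langle a_i,a_j\rangle$.

For a feature $e$, let $L_e=\{j\in J:e\in F_j\}$, and discard $e$ if $L_e$ is empty. For each power of two $\beta$, the features with $\beta\le|L_e|<2\beta$ form a *class*. We restrict all sets to one class at a time and do the following.

1. Build the graph $\Gamma$ in which distinct features $e,e'$ are adjacent if $|L_e\cap L_{e'}|\ge\beta/k^2$.
2. For each $i\in I$, partition $F_i$ into pieces using Split.
3. For each center $c$, let $K_c$ be the ball of radius $r-1$ around $c$ in $\Gamma$. Form a 0-1 matrix $X_c$ with a row for each $(i,P)$, where $P$ is a piece of $F_i$ with center $c$. This row is the indicator of $P$ in $K_c$. Form $Y_c$ with a column for each $j\in\bigcup_{e\in K_c}L_e$, equal to the indicator of $F_j\cap K_c$. Compute the nonzero entries $|P\cap F_j|$ of $X_cY_c$ using Lemma 2.
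4. Repeat this product with row $(i,P)$ tensored with $a_i$ and column $j$ tensored with $a_j$. The entries become $|P\cap F_j|\,\langle a_i,a_j\rangle$.

Dividing an entry of step 4 by the corresponding nonzero entry of step 3 gives $\langle a_i,a_j\rangle$. Summing the entries of step 3 over pieces and classes gives $|F_i\cap F_j|$.

**Example.** Let $k=8$ and $r=2$, so $\gamma=3$. Suppose $F_i=\{1,\dots,8\}$ induces just the two cliques $\{1,\dots,4\}$ and $\{5,\dots,8\}$ in $\Gamma$. Split outputs both in its first round. An item sharing features $1,2,3,4$ with $i$ produces one nonzero entry instead of four samples. An item sharing features $4,5$ produces two entries. Fewer than $\beta/64$ items can do this, because $4$ and $5$ are not adjacent.

## III. Analysis of running time

The central lemma bounds the inner dimension of the products and their number of nonzeros. Put $U=(2k^3)^{r-1}$, $\gamma=\lceil k^{1/r}\rceil$ and $\chi=1+\gamma\ln k$.

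**Lemma 1.** *Fix a class and restrict all sets to it. Let $y_{ij}$ be the number of pieces of $F_i$ that meet $F_j$.*

*(a) Every piece with center $c$ is contained in $K_c$, and $|K_c|\le U$.*

*(b) For every $i\in I$,*
$$\sum_{j\in J}y_{ij}\le2\sum_{j\in J}\min\{|F_i\cap F_j|,\chi\}.$$

*Proof.* (a) If Split rejected all radii $0,\dots,r-1$, we would have $|B_r|>\gamma^r\ge k$, which is impossible. So each piece has radius at most $r-1$ in a subgraph of $\Gamma$, and lies in $K_c$.

For any feature $e$,
$$\sum_{e'}|L_e\cap L_{e'}|=\sum_{j\in L_e}|F_j|<2\beta k.$$
The feature $e$ and each of its neighbors contribute at least $\beta/k^2$ to the left side. Closed neighborhoods therefore have fewer than $2k^3$ vertices, and $|K_c|\le U$.

(b) In one round of Split, the sets $B_{\rho+1}$ removed from $A$ partition the features that were unassigned at the start of the round. At least a $1/\gamma$ fraction of each becomes a piece. After $a$ rounds, at most $k\exp(-a/\gamma)$ features remain, so there are at most $\chi$ rounds. Also, no edge joins two pieces of the same round, since all neighbors of a piece leave $A$ when it is created.

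Let $w_{ij}$ count the unordered pairs of distinct non-adjacent features in $F_i\cap F_j$. Suppose $F_j$ meets $b\ge1$ pieces of some round. Choosing a shared feature from each gives $\binom b2\ge b-1$ non-adjacent pairs, and different rounds give different pairs. The number of rounds in which $F_j$ meets a piece is at most $\min\{|F_i\cap F_j|,\chi\}$. Hence
$$y_{ij}\le\min\{|F_i\cap F_j|,\chi\}+w_{ij}.$$
Exchanging the order of summation gives
$$\sum_jw_{ij}=\sum_{\substack{\{e,e'\}\subseteq F_i\\ \text{non-adjacent}}}|L_e\cap L_{e'}|\le\binom k2\frac{\beta}{k^2}\le\beta.$$
If $F_i$ is empty, there is nothing to prove. Otherwise any one of its features lies in at least $\beta$ sets $F_j$, so $\beta\le\sum_j\min\{|F_i\cap F_j|,\chi\}$. This proves (b). ∎

We use Coppersmith's theorem [22] (see also the exposition in [24]): *the integer product of an $M\times\lfloor M^{0.172}\rfloor$ and a $\lfloor M^{0.172}\rfloor\times M$ matrix with 0-1 entries can be computed in time $M^2(\log M)^{O(1)}$.* Splitting entries into bits extends this to $O(\log N)$-bit entries, with a polylogarithmic loss. The next lemma combines it with standard sparse recovery, using the three-moment test of [25].

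**Lemma 2.** *Let $X$ and $Y$ be nonnegative integer matrices of dimensions $n_1\times u$ and $u\times n_2$, with dimensions and entries at most $N^{O(1)}$. The $z$ nonzero entries of $XY$ can be computed without error in expected time $\tilde O(z+(n_1+n_2)u^7)$.*

*Proof.* First, a full product of these dimensions takes time
$$\tilde O(n_1n_2+(n_1+n_2)u^7). \tag{2}$$
If $\min\{n_1,n_2\}<u^6$, the schoolbook method achieves this. Otherwise, cut the output into at most $4n_1n_2/u^{12}$ tiles of side $u^6$ and apply Coppersmith's theorem to each.

To exploit sparsity, compute the row sums $X(Y\mathbf 1)$ and call the rows with positive sum *active*. Run a stage for each width $w=1,2,4,\dots$ below $n_2$. A stage uses $2\lceil\log_2n_2\rceil$ independent random maps from the columns to $w$ buckets. For each map, each active row $v$ of $XY$ and each bucket $D$, compute
$$\sigma_a=\sum_{j\in D}j^av_j\qquad(a=0,1,2).$$
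For one map, this is a product of the active rows of $X$ with a $u\times3w$ matrix, which is built from $Y$ in $O(un_2)$ time.

Since $v$ is nonnegative and
$$\sigma_0\sigma_2-\sigma_1^2=\sum_{j<j'\text{ in }D}v_jv_{j'}(j-j')^2,$$
the bucket holds exactly one nonzero entry if and only if $\sigma_0>0$ and $\sigma_0\sigma_2=\sigma_1^2$. That entry has position $\sigma_1/\sigma_0$ and value $\sigma_0$. A row becomes inactive once its distinct recovered entries add up to its row sum. Rows still active after the last stage are multiplied by $Y$ directly. The result is always exact.

By (2), the total time is $\tilde O((n_1+n_2)u^7)$, plus $\tilde O(w)$ for each row active at width $w$, plus $\tilde O(n_2)$ for each row active at the end.

Consider a row with $y\ge1$ nonzeros, and let $w^*<4y$ be the least power of two that is at least $2y$. If $w^*\ge n_2$, the row costs $\tilde O(y)$. Otherwise, each map at width $w^*$ isolates any given nonzero with probability at least $1/2$. The row survives that stage with probability at most $y/n_2^2\le1/n_2$, and then costs $\tilde O(n_2)$. In both cases its expected cost is $\tilde O(y)$. ∎

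### A. Running time of the listing step

Let $\nu=|I|+|J|$ and fix a class. We build $\Gamma$ in time $\tilde O(\nu k^2)$ by counting the feature pairs inside each $F_j$. The calls to Split take $\tilde O(\nu k^3)$ time. Breadth-first search finds all balls $K_c$ in time $\tilde O(\nu k^4U)$.

The matrices $X_c$ have at most $\nu k$ rows in total. The class has at most $\nu k/\beta$ features, and hence at most that many centers. Each $Y_c$ has at most $2\beta U$ columns, giving at most $2\nu kU$ columns in total. All inner dimensions are at most $Ud$.

The products of step 3 have $\sum y_{ij}$ nonzeros altogether, and those of step 4 have no more. By Lemma 2, forming and multiplying the matrices takes expected time
$$\tilde O\Big(\nu kU^8d^7+\sum_{i,j}y_{ij}\Big).$$
We have $U^8\le(2k)^{24(r-1)}$ and $\chi=\tilde O(k^{1/r})$. Applying Lemma 1(b) and summing over the $O(\log\nu)$ classes proves the following.

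**Theorem 3.** *Suppose $\nu$, $k$, $d$ and all vector entries are at most $N^{O(1)}$. For every integer $r\ge1$, ListPairs returns all intersecting pairs in $I\times J$, with their intersection sizes and inner products. It makes no errors, and its expected time is*
$$\tilde O\Big(\nu(2k)^{24r}d^7+\sum_{(i,j)\in I\times J}\min\{|F_i\cap F_j|,\ k^{1/r}\}\Big).$$

### B. Running time of CapSam

Fix a job. Before truncation, a given path of $\ell$ transactions from $S_i$ belongs to $F_i^\ell$ with probability $\tau^{-\ell}$. The same random tests apply to all items. Truncation only removes features, so by (1),
$$\mathbb E|F_i\cap F_j|\le(|S_i\cap S_j|/\tau)^p\le(1+1/p)^px_{ij}^p\le3x_{ij}^p.$$
Moreover, $k^{1/r}\le25p^2\kappa^{p/r}$. The expected contribution of a pair to the sum in Theorem 3 is therefore $\tilde O(\min\{x_{ij}^p,\kappa^{p/r}\})$.

Each job makes $\tilde O(1)$ calls to ListPairs, each item is in $\tilde O(1)$ jobs, and each pair is in at most one. Preparing jobs, features and fingerprints takes $\tilde O(N+n(k+d))$ time. Finally, $k\le\kappa^{O(p)}$ because $\kappa\ge2$, and $d=\tilde O(\kappa^2/\varepsilon^4)$. This proves the time bound below, which also covers the case of exact counting. Correctness is proved in Section IV.

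**Theorem 4.** *Consider any measure described by a function $f$ as in Section I-D. Let $p,r\ge1$ be integers, let $\varepsilon\in(0,1)$, and fix a constant $c$. CapSam is correct with probability at least $1-N^{-c}$, and its expected running time is*
$$\tilde O\Big(N+n\,(\kappa^{pr}/\varepsilon)^{O(1)}+\sum_{i<j}\min\{x_{ij}^p,\ \kappa^{p/r}\}\Big).$$
*The hidden exponents are absolute constants.*

For the first four measures of Fig. 1 we may take $\kappa\le2/\Delta^2$, and $x_{ij}\le2s(i,j)/\Delta$. Choosing $r=\lceil2p/\eta\rceil$ gives:

**Corollary 5.** *Fix an integer $p\ge1$ and $\eta\in(0,1]$. For cosine, Jaccard, dice and all-confidence, with $\Delta\in(0,1]$, there is a constant $C=O(p^2/\eta)$ such that the expected time is*
$$\tilde O\Big(N+n(\varepsilon\Delta)^{-C}+\sum_{i<j}\min\{(s(i,j)/\Delta)^p,\ \Delta^{-\eta}\}\Big).$$

*Discussion.* Campagna and Pagh note that their bound is near-optimal when reported pairs have average similarity $O(\Delta)$ and the other pairs do not dominate $W$. Up to the factor $\Delta^{-\eta}$ and the additive term, Corollary 5 removes the first condition. It weakens the second to a condition on $p$th powers. Running CapSam and BiSam in lockstep achieves the better of the two bounds on every input.

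For a concrete comparison, let $\varepsilon$ be constant, $N\le z=n^{1.1}$, and $\Delta=n^{-\delta}$ for a sufficiently small constant $\delta>0$. Suppose $z$ pairs have constant similarity, $z/\Delta^2$ pairs have similarity $\Theta(\Delta^2)$, and the rest never co-occur. BiSam draws $\Omega(z/\Delta)$ samples, and enumerating path collisions costs at least as much for every path length. A bound $(N+z)^a$ with fixed $a>1$ is larger still when $\delta$ is small enough. Corollary 5 with $p=2$ gives $\tilde O(z\Delta^{-\eta})$, and the output itself has size $z$.

*The role of matrix multiplication.* Suppose some algorithm is correct for cosine, with $\varepsilon=1/2$, in time
$$\tilde O\Big(N+n\Delta^{-C}+\Delta^{-\eta}\sum_{i<j}\min\{1,x_{ij}\}\Big)$$
for constants $C\ge1$ and $0\le\eta<1$. To multiply two Boolean $M\times M$ matrices, cut the inner dimension into blocks of size at most $k=\lceil M^{1/C}\rceil$. For each block, make the $M$ rows and $M$ columns items, and make the inner indices transactions. Pad every support to $k$ with private transactions, and set $\Delta=1/k$.

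All thresholds $\theta_{ij}$ now equal 1, so a correct output reveals the Boolean product for that block. Each block costs $\tilde O(M^2k^\eta)$, for a total of $\tilde O(M^{3-(1-\eta)/C})$.

A combinatorial algorithm with our bound would thus refute the combinatorial Boolean matrix multiplication hypothesis. Likewise, reducing the additive term to $n/\Delta$ for every $\eta>0$ would give Boolean matrix multiplication exponent 2.

## IV. Analysis of error probability

Fix a pair $(i,j)$ in a job, and let $Z=|S_i\cap S_j\cap Q|$. We first show that the minimum inner product $V_{ij}$ equals $Z$ with high probability.

By (1), both $|S_i\cap Q|$ and $|S_j\cap Q|$ have mean at most $2\kappa\lambda$. By a Chernoff bound, each exceeds $4\kappa\lambda$ with probability at most $\exp(-2\kappa\lambda/3)\le\exp(-H)$. Suppose neither does.

The inner product $\langle a_i,a_j\rangle$ equals $Z$ plus the number of pairs $t\ne t'$ with $t\in S_i\cap Q$, $t'\in S_j\cap Q$ and $\varphi(t)=\varphi(t')$. This excess has mean at most $16\kappa^2\lambda^2/d\le1/2$. It is therefore zero for at least one of the $H$ functions, except with probability $2^{-H}$.

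**False negatives.** Suppose $x_{ij}\ge1$. The pair is feasible, so it lies in a job, and $|S_i\cap S_j|\ge\tau$. To show that it is listed, we use the second moment argument of [5].

Fix $\tau$ common transactions. Ignoring truncation, let $A_\ell$ count the paths in $F_i^\ell$ that use only these transactions. Such paths also lie in $F_j^\ell$. Given the earlier levels, the events $g_\ell(t)=h_\ell(\pi)$ have probability $1/\tau$ and are pairwise independent. Indeed, two distinct events involve different values of $g_\ell$ or different values of $h_\ell$.

Thus $A_\ell$ has conditional mean $A_{\ell-1}$ and conditional variance at most $A_{\ell-1}$. From $A_0=1$ we get $\mathbb EA_p=1$ and $\mathbb EA_p^2\le p+1$. By Cauchy–Schwarz,
$$\Pr[A_p>0]\ge\frac1{p+1}.$$

By (1), each of the two items generates at most $3p\kappa^p$ nonempty paths in expectation. Since $k\ge4(p+1)\cdot3p\kappa^p$, each is truncated with probability at most $1/(4p+4)$. One repetition therefore lists the pair with probability at least $1/(2p+2)$. All repetitions miss it with probability at most $\exp(-H)$.

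It remains to check the reporting test. If $q=1$, then $Z\ge\theta_{ij}$. Otherwise $Z$ is binomial with mean at least $q\theta_{ij}\ge\lambda$, and
$$\Pr[Z<(1-\varepsilon/2)q\theta_{ij}]\le\exp(-\varepsilon^2\lambda/8)\le\exp(-H/8).$$

**False positives.** Suppose $x_{ij}\le1-\varepsilon$. A pair outside all jobs is never reported, so assume it lies in one. If $q=1$, then $Z\le(1-\varepsilon)\theta_{ij}$, which is below the reporting threshold. Otherwise $Z$ must exceed its mean by at least $a=\varepsilon q\theta_{ij}/2$ to reach that threshold. Since $\mathbb EZ+a/3\le q\theta_{ij}$, Bernstein's inequality bounds this probability by
$$\exp\big(-a^2/(2q\theta_{ij})\big)\le\exp(-H/8).$$

Each pair is thus handled incorrectly with probability $O(N^{-c_0/8})$. A union bound over at most $N^2$ pairs, with $c_0$ large enough, completes the proof of Theorem 4. ∎

## V. Variants and extensions

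### A. Exact thresholds

Let $\sigma$ be the largest support. If $x_{ij}<1$, integrality gives $x_{ij}\le1-1/(\sigma+1)$. Take $\varepsilon=1/(\sigma+1)$ and the least valid $\kappa$, which is at most $\sigma+1$. For every measure in Fig. 1, CapSam then reports exactly the pairs with $s(i,j)\ge\Delta$, with high probability. The additive term becomes $n(\sigma+1)^{O(pr)}$, and the sum over pairs is unchanged.

### B. Very small thresholds

When powers of $\kappa$ are too expensive, we can accept a higher cap. Fix a constant $r$ and a number $\Lambda\in[1,\kappa]$. By the preceding subsection we may assume $\varepsilon\ge1/(N+1)$.

Form the jobs with $p=1$. In each job, draw $Q$ and give each of its transactions an independent uniform color out of $G=\lceil\kappa\lambda/\Lambda\rceil$. The part of $S_i\cap Q$ with a given color has expected size at most $2\Lambda$. By a Chernoff bound, it exceeds $k=\lceil12\Lambda\rceil+H$ with probability at most $2^{-H}$. Abort if any part does. There are $N^{O(1)}$ parts, so this is unlikely for large $c_0$.

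For each color, run ListPairs on the nonempty parts, with $d=1$ and all $a_i=1$. Summing the intersection sizes gives $Z=|S_i\cap S_j\cap Q|$ exactly. We report a pair if $Z\ge(1-\varepsilon/2)q\theta_{ij}$, and the tail bounds of Section IV apply.

There are $\tilde O(N)$ nonempty parts over all jobs. The expected charge to a pair in Theorem 3, summed over colors, is at most $\min\{2\lambda x_{ij},Gk^{1/r}\}$. Since $G\le2\kappa\lambda/\Lambda$, we obtain:

**Theorem 6.** *For every constant integer $r\ge1$ and every $\Lambda\in[1,\kappa]$, a correct output can be computed with high probability in expected time*
$$\tilde O\Big(N\Lambda^{24r}+\varepsilon^{-2}\sum_{i<j}\min\{x_{ij},\ \kappa/\Lambda^{1-1/r}\}\Big).$$

Taking $\Lambda=1$ recovers the BiSam bound up to logarithmic factors. For Jaccard, $r=2$ lowers the charge to a pair of constant similarity by a factor $\Omega(\sqrt\Lambda)$, with an additive cost that does not depend on $\Delta$.

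### C. Weighted items

Positive integer weights can replace the ones in $X_c$ and $Y_c$ without changing which product entries are nonzero. Let $A$ and $B$ be nonnegative $n\times n$ matrices with polynomially bounded integer entries, and at most $k$ nonzeros in each row of $A$ and each column of $B$. The proof of Theorem 3 computes the $z$ nonzeros of $AB$ in expected time
$$\tilde O\big(n(2k)^{24r}+zk^{1/r}\big).$$
Direct enumeration can take $\Theta(zk)$ time.

## VI. Conclusion

The sum of similarities in the BiSam bound can be replaced by a sum of $p$th powers, with every term capped by an arbitrarily small power of $\kappa$ and with no dependence on the accuracy. The result is asymptotic, and we have not run experiments. It remains open whether the cap can be made polylogarithmic while the additive term stays polynomial in $\kappa$. It is also open whether, for lift and the overlap coefficient, the bound can be made independent of the supports.
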